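# Penalty Logic in Symmetric Neural Networks Without New Energy Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkas showed that every sentence of penalty logic has a compact symmetric network that gives each world the same rank. That network can be exponentially slower to settle than a local search on the sentence itself. We show that a translation of linear size can preserve the search as well as the ranks.

Let a sentence have length $L$, $n$ atoms and finite penalties, and fix a ceiling on the temperature. We construct a strongly equivalent quadratic network with $O(L)$ units and $O(L)$ connections that has exactly the energy barriers of the sentence. Under single-unit Boltzmann updates, at every positive temperature up to the ceiling, it reproduces the equilibrium distribution to a prescribed accuracy. Its relaxation time exceeds that of the sentence by a factor $O(n^2L^2)$, independently of the penalties, the temperature and the clamped evidence. With $O(n^2)$ more connections the factor is $\Theta(nL^2)$. The network, started in a designated state and read on a suitable clock, then follows the trajectories of simulated annealing on the sentence up to a prescribed error rate.

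## 1. Introduction

A symmetric network reasons by changing one unit at a time, with a preference for changes that lower its energy. A translation from logic into such networks therefore has two tasks: it must put the minima in the right places, and it must leave them reachable.

The first task was solved in [Pinkas 91]. The main result there (Theorem 2, with its converse) is that penalty logic is *strongly equivalent* to quadratic energy functions: minimizing over the hidden units recovers the rank of every world. The theorem does not address the second task. Hidden units that name subformulas are held in place by large weights, and these weights obstruct moves that cost nothing in the knowledge base. Similar damage has been measured for the quadratic reductions used in present-day Ising machines ([Valiante et al. 20], [Dobrynin et al. 24]).

Our objective is to prove that this damage is avoidable for every knowledge base with finite penalties, while the size of the network stays linear. We build a network in which each world is represented by a tree of states of equal energy, and the trees of adjacent worlds are joined by one edge. Every state outside these trees has a steep descent into one of them. As far as we know, this is the first general reduction to quadratic form that keeps the relaxation time within a polynomial factor uniformly as the temperature tends to zero.

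Sections 2 and 3 give the definitions and show what strong equivalence misses. Section 4 states the main theorem and builds the network, and Section 5 completes the proof. Section 6 treats annealing, Section 7 gives an inference network without traps, and Section 8 shows that several features of the construction are forced.

## 2. Penalty calculus and energy functions

We use the terminology of [Pinkas 91].

DEFINITION **2.1** A *PLOFF* is a set $\psi=\{\langle\rho_a,\varphi_a\rangle \mid a=1,\dots,m\}$ of positive penalties $\rho_a$ and assumptions $\varphi_a$. The assumptions are built from atoms $x_1,\dots,x_n$ by unary and binary connectives, and every atom occurs in some assumption. The *length* $L$ counts the occurrences of atoms and connectives. A *world* is a point $x\in\{0,1\}^n$, and its *violation rank* is
$$V(x)=\sum_a\rho_a v_a(x),$$
where $v_a(x)$ is 1 if $\varphi_a$ is false in $x$ and 0 otherwise.

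All penalties in this paper are finite. As in [Pinkas 91], an infinite penalty must be replaced by a large finite one before a network is built.

DEFINITION **2.2** A *network* is a quadratic polynomial $E(x,h)$ in the visible units $x$ and some binary hidden units $h$. Its *connections* are its terms of degree two. A state $z=(x,h)$ lies *over* the world $x$. We put $Erank_E(x)=\min_hE(x,h)$. The network is *strongly equivalent* to $\psi$ if $Erank_E-V$ is constant, and *weakly equivalent* if the two functions have the same minimizers.

By *evidence* we mean clamping some, but not all, of the atoms. States, worlds and paths are then restricted to those that agree with the evidence.

## 3. Searching with rank functions

Let $F$ be a real function on a Boolean cube, such as $V$ or $E$. Two points are adjacent if they differ in one coordinate.

DEFINITION **3.1** The *barrier height* $H_F(z,z')$ is the minimum, over all paths from $z$ to $z'$, of the largest value of $F$ on the path.

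DEFINITION **3.2** The *Boltzmann dynamics* of $F$ at temperature $T>0$ runs in continuous time and moves from $z$ to each adjacent $z'$ at rate
$$\frac1{1+e^{(F(z')-F(z))/T}}.$$
At $T=0$ the rate is $1$, $\frac12$ or $0$, according as $F$ falls, stays equal or rises.

This is the rule of [Hinton, Sejnowski 86], also known as Glauber dynamics, with each unit updated at rate one. At $T=0$ it is the Hopfield rule with ties broken at random.

For $T>0$, give each point the weight $w(z)=e^{-F(z)/T}$. The equilibrium distribution is proportional to $w$. Give each edge the *resistance* $1/w(z)+1/w(z')$, and let its *conductance* $c(z,z')$ be the reciprocal. A conductance lies between half the smaller of the two weights and the smaller weight itself. Put
$$\mathrm{Var}_F(f)=\min_{b\in\mathbb R}\sum_z w(z)(f(z)-b)^2,\qquad \mathcal D_F(f)=\sum_{\{z,z'\}}c(z,z')(f(z)-f(z'))^2 .$$

DEFINITION **3.3** The *relaxation time* $\tau_F$ is the maximum of $\mathrm{Var}_F(f)/\mathcal D_F(f)$ over nonconstant $f$.

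This is the inverse spectral gap of the dynamics [Levin, Peres 17]. We always have $\tau_F\ge1$. Indeed, if $f$ is an unclamped coordinate, then choosing $b$ separately on each edge in that direction lowers $\mathrm{Var}_F(f)$ to $\mathcal D_F(f)$.

EXAMPLE **3.1** Take the single assumption $\varphi=x_1\vee x_2\vee x_3\vee x_4$ with penalty 1. Its fifteen models have weight 1 and are connected by edges of conductance $\frac12$. The remaining world has some weight $p\le1$ and edges of conductance at least $p/2$. Hence $\tau_V$ is bounded uniformly in $T$.

The translation of [Pinkas 91] names $\varphi$ by a unit $y$, gives $y$ the reward 1, and charges at least $\beta$ whenever $y\leftrightarrow\varphi$ fails. Every edge that flips $y$ has an end of energy at least $\beta-1$, while both values of $y$ occur at energy at most 0. The test function $f=y$ gives $\tau_E=\Omega(e^{(\beta-1)/T})$.

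Now take $m$ copies on disjoint atoms, for which the translation prescribes $\beta>m$. Independent copies have the relaxation time of one copy. So at any fixed temperature $\tau_E$ is exponential in $m$, although $\tau_V=O(1)$.

## 4. Penalty logic and networks that preserve the search

**Theorem 1** *Let $\psi$ be a PLOFF of length $L$ over $n$ atoms, with penalties at most $\rho<\infty$. Let $T_0>0$ and $0<\varepsilon\le1$. There are a* sparse *network with $O(L)$ connections and a* dense *network with $O(L+n^2)$ connections. Both have $O(L)$ units, and their weights and thresholds are $O(\rho L^3+T_0L^2\log(2L/\varepsilon))$ in absolute value. For each of these networks $E$ there is an integer $\ell$, with $L\le\ell\le7L$, such that the following hold under any evidence.*

1. *(Ranks) $Erank_E=V$.*
2. *(Barriers) For all states $z,z'$ over worlds $x,x'$,*
$$H_E(z,z')=\max\{E(z),\,E(z'),\,H_V(x,x')\}.$$
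*If a path from $x$ to $x'$ never raises $V$, then some path from $z$ never raises $E$ and ends over $x'$ at energy $V(x')$.*
3. *(Equilibrium) For $0<T\le T_0$, the equilibrium probability of each world under $E$ is between $1-\varepsilon$ and $1+\varepsilon$ times its equilibrium probability under $V$.*
4. *(Speed) For $0<T\le T_0$,*
$$\tfrac1{20}\,n\ell^2\,\tau_V\ \le\ \tau_E\ \le\ 80\,\chi\,n\ell^2\,\tau_V,$$
*where $\chi=n$ for the sparse network and $\chi=1$ for the dense one.*

At rest, the network holds an evaluation of $\psi$ in the current world. To change $x_i$, it first writes a second evaluation in which $x_i$ is left unknown. The penalties pass to the second evaluation one at a time, at no cost. The network then erases the first evaluation and releases $x_i$, whose flip now changes the energy by exactly the change in $V$. The construction must achieve this with quadratic terms, and no incorrect setting of the hidden units may be a trap.

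### 4.1. Tapes

DEFINITION **4.1** A *cell* is a set of hidden units, called its *symbols*. We write $|C|$ for the number of active units of a cell $C$. A *tape* is a sequence of disjoint cells $C_1,\dots,C_k$ together with a set of *conflicts*. A conflict is a product $uu'$, $ux_j$ or $u(1-x_j)$, where $u,u'$ are units of the tape.

A tape is *sound* if all its conflicts are zero and $(|C_1|,\dots,|C_k|)$ has the form $(1,\dots,1,0,\dots,0)$. A sound tape is *full* if all these counts are 1, and *empty* if all are 0.

Put $|C_0|=1$ and $d_j=|C_j|-|C_{j-1}|$. To the tape we attach the quadratic polynomial
$$P_C=\sum_{j=1}^k(k+1-j)\,\frac{d_j(d_j+1)}2+k\cdot(\text{sum of the conflicts}).$$

**Lemma 1** *If the tape is sound, then $P_C=0$. Otherwise, switching off some unit of the tape lowers $P_C$ by at least 1.*

*Proof.* On a sound tape every $d_j$ is $0$ or $-1$, so $P_C=0$. For the second claim, note that switching off a tape unit never raises a conflict.

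Suppose some $d_j\ge1$. Take the last such $j$ and switch off an active unit of $C_j$. Term $j$ falls by $(k+1-j)d_j\ge k+1-j$. Term $j+1$, if present, changes by $(k-j)(d_{j+1}+1)\le k-j$.

If there is no such $j$, the counts have the required form, so some conflict equals 1. Switch off a tape unit in that conflict, say in $C_j$. Then $d_j$ goes from $0$ to $-1$, and term $j$ stays zero. Term $j+1$ rises by at most $k-1$, and the conflict part falls by at least $k$. ∎

Symbols will have *values*. We say that a symbol $u$ *expects* the value $y$ of an earlier cell if it conflicts with all symbols of that cell whose value is not $y$. It expects 0 of the atom $x_j$ if $ux_j$ is a conflict, and 1 if $u(1-x_j)$ is a conflict. On a sound tape, all expectations of active symbols are met.

### 4.2. The translation

Regard each occurrence of a connective as a gate with two arguments; a unary connective reads its argument twice. Give each atomic assumption an identity gate. Order the resulting $s$ gates so that arguments come first. Let $X_a$ be the set of indices of the atoms of $\varphi_a$. The network is built in five steps.

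**Step 1: the tape $A$.** There is one cell for each gate $G$. Its symbols are the four pairs $(b,b')$ of bits. The symbol $(b,b')$ expects $b$ and $b'$ of the two arguments, and has value $G(b,b')$. Let $o_a$ be the sum of the units of value 0 in the cell of the top gate of $\varphi_a$.

By induction along the tape, the sound contents of $A$ in a world $x$ are the prefixes of a single word $A(x)$. When $A$ is full, $o_a=v_a(x)$.

**Step 2: the tape $B$.** Values on this tape are the four functions $0,\ 1,\ \xi,\ 1-\xi$ of an unknown bit $\xi$. The cells come in the following order.

(a) In the dense network only, a *selector* cell with symbols $1,\dots,n$.

(b) *Input* cells $I_1,\dots,I_n$, with symbols $0^-,1^-,*,0^+,1^+$. The $+$ symbols are omitted from $I_1$, and the $-$ symbols from $I_n$. In $I_j$, the symbol $b^\pm$ expects $b$ of $x_j$ and has the constant value $b$. The star, denoted $*_j$, has value $\xi$ and expects nothing of $x_j$. Conflicts between consecutive input cells allow only the patterns $(-,-)$, $(-,*)$, $(*,+)$ and $(+,+)$. In the dense network, selector symbol $i$ also conflicts with every $*_j$ for $j\ne i$, and with every symbol of $I_i$ other than $*_i$.

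(c) One cell for each gate $G$. Its symbols are the sixteen pairs $(y,y')$ of values. The symbol $(y,y')$ expects $y$ and $y'$ of the two arguments, where an atom is read from its input cell. Its value is the function $G(y,y')$.

(d) *Transfer* cells for each assumption $\varphi_a$. The cell $J_a$ has four symbols $y$, where $y$ expects the value $y$ of the top gate of $\varphi_a$ on this tape. For each $j\in X_a$, the cell $J_{a,j}$ has sixteen symbols $(y,y')$, where $(y,y')$ expects $y$ of that gate and $y'$ of $I_j$.

Some transfer symbols $u$ are *carriers* of $\varphi_a$, and each carrier has a *load* $\omega_u$:

| cell | carrier $u$ | load $\omega_u$ |
|---|---|---|
| $J_a$ | $0$ | $1$ |
| $J_a$ | $1$ | $0$ |
| $J_{a,j}$ | $(\xi,\xi)$ | $1-x_j$ |
| $J_{a,j}$ | $(1-\xi,\xi)$ | $x_j$ |

The sound contents of $B$ in a world $x$ are the prefixes of $n$ words $B(x,i)$, where $i$ is the position of the unique star. The word $B(x,i)$ does not depend on $x_i$. In it, the value of the top gate of $\varphi_a$ is the truth value of $\varphi_a$ as a function of $x_i$, with the other atoms fixed as in $x$.

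If this function is constant, then $J_a$ holds a carrier. If it is not, then $i\in X_a$ and $J_{a,i}$ holds a carrier. In either case no other cell holds a carrier of $\varphi_a$. Thus:
$$B(x,i)\text{ contains exactly one carrier of }\varphi_a,\text{ and its load equals }v_a(x).\tag{1}$$

Let $r$ be the number of cells of $B$, and put $\ell=r+s+1$. Each of $n$, $s$, $m$ and $\sum_a|X_a|$ is at most $L$. Also $L\le2s+m$ and $n\le\sum_a|X_a|$. It follows that $L\le\ell\le7L$ and $\ell\ge2n$.

**Step 3: the latches.** Latch $j$ consists of two hidden units $\lambda_{j,0},\lambda_{j,1}$. It is *closed* if only $\lambda_{j,x_j}$ is active, and *open* if neither unit is active. Put $e_j=|A_1|+1-*_j$, so that $0\le e_j\le5$, and define
$$\Lambda=\sum_{j=1}^n\Big[6\lambda_{j,0}x_j+6\lambda_{j,1}(1-x_j)+(1-\lambda_{j,0}-\lambda_{j,1})\,e_j\Big].$$

DEFINITION **4.2** A state is *valid* if both tapes are sound, at least one tape is full, and every latch is closed, except that latch $j$ may be open when $A$ is empty and $*_j$ is active.

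**Step 4: two quadratic polynomials.** With $R=(1-|B_r|)\big(s-\sum_k|A_k|\big)$, put
$$P=\Lambda+4P_A+2(s+1)P_B+2R,$$
$$Q=\sum_a\rho_a\Big[o_a+\sum_{u\text{ carrier of }\varphi_a}u\,(\omega_u-o_a)\Big].$$

**Step 5: the energy.** Let $N$ be the total number of units. Let $K$ be the number of valid states over a world; Lemma 3 shows that it does not depend on the world and is at most $n\ell+1$. Put
$$\eta=\frac{\varepsilon}{13K\ell},\qquad \Delta=T_0\ln\frac N\eta,\qquad E=(40\rho L+\Delta)\,P+Q .$$

Every cell except the selector has at most 16 symbols, and has conflicts with a bounded number of earlier cells and atoms. The polynomials $\Lambda$, $R$ and $Q$ have $O(L)$ terms. The selector adds $n$ units and $O(n^2)$ connections. The nonconstant coefficients of $P$ are $O(L^2)$. This proves the bounds on size and weights in Theorem 1.

### 4.3. The energy landscape

**Lemma 2** *At a valid state, $P=0$. At an invalid state, flipping some hidden unit lowers $P$ by at least 1.*

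*Proof.* At a valid state, all four summands of $P$ vanish. At an invalid state, use the first of the following cases that applies.

1. Some $\lambda_{j,1-x_j}$ is active. Switching it off changes $P$ by $-6+e_j\le-1$.
2. Some latch $j$ is open and $e_j>0$. Closing it changes $P$ by $-e_j$.

In the remaining cases, each latch is closed, or is open with $|A_1|=0$ and $*_j=1$. With the latches and the world fixed, $\Lambda$ is the sum of $e_j$ over the open latches.

3. $A$ is not sound. Apply Lemma 1 to $A$. Then $\Lambda$ does not rise, and $R$ changes by $1-|B_r|\le1$. So $P$ changes by at most $-4+2$.
4. $A$ is sound and $B$ is not. Apply Lemma 1 to $B$. Then $\Lambda$ rises by at most 1, and $R$ by at most $s$. So $P$ changes by at most $1-2(s+1)+2s=-1$.
5. Both tapes are sound and neither is full. Switch on the next symbol of $A(x)$. Both tapes stay sound, and $R$ falls by 1. At most one star is active, so at most one latch is open, and $\Lambda$ rises by at most 1. So $P$ changes by at most $-1$.

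If no case applies, the state is valid. ∎

Write $x^i$ for $x$ with atom $i$ flipped. The *hub* of $x$ is the valid state over $x$ in which $A$ is full and $B$ is empty.

**Lemma 3**

(a) *Every valid state over $x$ has energy $V(x)$.*

(b) *The valid states over $x$ induce a tree whose shape does not depend on $x$. It is the union of $n$ paths of length $\ell$, the* legs, *which run from the hub to $n$* tips. *At least the last $\ell/2$ vertices of each leg lie on no other leg. In the dense network the legs share only the hub.*

(c) *The only other edges between valid states join tip $i$ of $x$ to tip $i$ of $x^i$, and all these edges are present.*

*Proof.* (a) We have $P=0$, so it suffices to show that the bracket of $\varphi_a$ in $Q$ equals $v_a(x)$. If $A$ is full, then $o_a=v_a(x)$, and by (1) every active carrier has $\omega_u-o_a=0$. If $B$ is full, then exactly one carrier $u$ is active, and the bracket equals $\omega_u=v_a(x)$.

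(b) Leg $i$ starts at the hub, writes $B(x,i)$ symbol by symbol, erases $A$ from its end, and opens latch $i$. This takes $r+s+1=\ell$ steps. By Definition 4.2, every valid state over $x$ lies on a leg.

A hidden flip between valid states either changes the length of one tape by one, or opens or closes a latch. A tape can change only while the other is full and all latches are closed. So every such flip is a step of a leg, forward or backward.

In the dense network the words $B(x,i)$ differ in their first cell. In the sparse network, $B(x,i)$ and $B(x,j)$ with $i<j$ have a longest common prefix of length $i-1<n\le\ell/2$, whatever $x$ is. This proves (b).

(c) Flipping $x_i$ under a closed latch gives an invalid state. So latch $i$ must be open, which happens only at tip $i$. The active hidden units there are the symbols of $B(x,i)$ and the closed latches $j\ne i$. These are the same for $x$ and $x^i$. ∎

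In particular $\ell\le K\le n\ell+1$. In the dense network $K=n\ell+1$, and the graph of valid states is the cube of worlds with each edge replaced by a path of length $2\ell+1$. Clamping an atom only removes the edges in (c) that flip it.

**Lemma 4** *Each invalid state $z$ has a neighbor $\sigma(z)$ over the same world with $E(\sigma(z))\le E(z)-\Delta$. Each flip from a valid state to an invalid one raises $E$ by at least $\Delta$.*

*Proof.* We have $0\le o_a\le4$, and $\varphi_a$ has $2+2|X_a|$ carriers. So its bracket in $Q$ has absolute value at most $12+8|X_a|\le20|X_a|$. Hence $|Q|\le20\rho L$ at every state, and a flip changes $Q$ by at most $40\rho L$. The first claim now follows from Lemma 2.

Repeated use of Lemma 2 leads from any invalid state to a valid one, because the state space is finite. So $P\ge1$ at invalid states, which gives the second claim. ∎

## 5. Ranks, barriers and speed

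We now prove the four assertions of Theorem 1. Let $\bar z$ be the valid state reached from $z$ by iterating $\sigma$, with $\bar z=z$ if $z$ is valid.

### 5.1. Ranks and barriers

For $z$ over $x$ we have $E(z)\ge E(\bar z)=V(x)$. This is assertion 1.

Since $E\ge V$, a path of states projects to a path of worlds that is no higher. This gives the inequality $\ge$ in assertion 2.

Conversely, take a path of worlds from $x$ to $x'$. By Lemma 3 it lifts to a path of valid states from $\bar z$ to $\bar z'$ with the same sequence of energies, apart from repetitions. Put the descent from $z$ to $\bar z$ in front of it. The result never raises $E$ if the original path never raises $V$. Appending the reversed descent from $z'$ gives the inequality $\le$.

### 5.2. Equilibrium

Fix $0<T\le T_0$. Write $w$ and $c$ for the weights and conductances of $E$, and $p$ and $c_V$ for those of $V$. Put $\theta=e^{-\Delta/T}\le\eta/N$.

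A state $y$ has at most $N$ preimages under $\sigma$, each of weight at most $\theta w(y)$. Hence
$$\sum_{z:\ \sigma^k(z)=y}w(z)\le\eta^k\,w(y)\qquad(k\ge0).\tag{2}$$
The total weight over $x$ therefore lies between $Kp(x)$ and $Kp(x)/(1-\eta)$. Since $K$ does not depend on $x$, the ratio of the two equilibrium probabilities of $x$ lies between $1-\eta$ and $1/(1-\eta)$. This proves assertion 3. It also shows that the invalid states over $x$ have total weight at most $2\eta Kp(x)$.

### 5.3. The upper bound on the relaxation time

Each edge of the tree over $x$ has resistance $2/p(x)$. For adjacent worlds $x,x'$, the edge between their tips has resistance $1/p(x)+1/p(x')$. Extend that edge by $q$ edges along each of the two legs. The resulting path has resistance
$$(2q+1)\Big(\frac1{p(x)}+\frac1{p(x')}\Big)=\frac{2q+1}{c_V(x,x')}.\tag{3}$$

Let $f$ be a function on states, and let $g(x)$ be its value at the hub of $x$. We need three estimates.

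*Invalid states.* For invalid $y$ put $\delta(y)=f(y)-f(\sigma(y))$. By Cauchy–Schwarz,
$$(f(z)-f(\bar z))^2\le\sum_k2^{k+1}\delta(\sigma^k(z))^2,$$
where the sum is over those $k\ge0$ for which $\sigma^k(z)$ is invalid. The edges $\{y,\sigma(y)\}$ are distinct and have conductance at least $w(y)/2$. By (2) and $\eta\le\frac14$,
$$\sum_zw(z)(f(z)-f(\bar z))^2\le4\sum_{y\text{ invalid}}w(y)\delta(y)^2\le8\,\mathcal D_E(f).\tag{4}$$

*Inside the trees.* Each of the $K$ vertices of the tree over $x$ is at most $\ell$ edges from the hub, and each edge has conductance $p(x)/2$. By Cauchy–Schwarz,
$$\sum_x\ \sum_{z\text{ valid over }x}p(x)(f(z)-g(x))^2\le2K\ell\,\mathcal D_E(f).\tag{5}$$

*Between hubs.* Apply Cauchy–Schwarz to the path (3) with $q=\ell$. It shows that $c_V(x,x')(g(x)-g(x'))^2$ is at most $2\ell+1$ times the contribution of that path to $\mathcal D_E(f)$. An edge lies on at most $\chi$ of these paths, so
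$$\mathcal D_V(g)\le\chi(2\ell+1)\,\mathcal D_E(f).\tag{6}$$

Let $b$ attain the minimum in $\mathrm{Var}_V(g)$. Using (4) and (2), then (5), then (6), we obtain
$$\begin{aligned}
\mathrm{Var}_E(f)&\le16\,\mathcal D_E(f)+3\sum_{z\text{ valid}}w(z)(f(z)-b)^2\\
&\le(16+12K\ell)\,\mathcal D_E(f)+6K\,\mathrm{Var}_V(g)\\
&\le\big(16+12K\ell+6K\chi(2\ell+1)\tau_V\big)\,\mathcal D_E(f).
\end{aligned}$$
Since $K\le2n\ell$, $2\ell+1\le3\ell$ and $\tau_V\ge1$, the coefficient is at most $76\chi n\ell^2\tau_V$.

### 5.4. The lower bound on the relaxation time

Choose a nonconstant $g$ with $\mathrm{Var}_V(g)=\tau_V\mathcal D_V(g)$, and put $q=\lfloor\ell/4\rfloor$. On each path (3), let $f$ go from $g(x)$ to $g(x')$ linearly in the resistance. The interiors of these paths are disjoint by Lemma 3. At every other state over $x$, valid or not, put $f=g(x)$.

The tree over $x$ has at least $n(\ell/2-q)\ge n\ell/4$ vertices with $f=g(x)$. Therefore
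$$\mathrm{Var}_E(f)\ge\frac{n\ell}4\,\mathrm{Var}_V(g).$$
By (3), the edges between valid states contribute $\mathcal D_V(g)/(2q+1)\le4\mathcal D_V(g)/\ell$ to $\mathcal D_E(f)$.

It remains to bound the contribution of the edges with an invalid end. Write $f(z)=g(x)+d(z)$ for $z$ over $x$. We treat the two summands separately.

The function $d$ vanishes except at the $2q$ interior vertices of each path. On the side of $x$ it satisfies $|d|\le|g(x)-g(x')|\,c_V(x,x')/p(x)$. Since $c_V(x,x')\le p(x)$, it follows that
$$\sum_zw(z)d(z)^2\le2q\,\mathcal D_V(g).$$
By Lemma 4, an edge from a valid state $z$ to an invalid state has conductance at most $\theta w(z)$, and $z$ has at most $N$ such edges. So $d$ contributes at most $\frac12\eta\ell\,\mathcal D_V(g)$.

The summand $g(x)$ changes only on visible flips. Take adjacent worlds with $p(x)\le p(x')$, and classify the edges over them by their end over $x$. Those whose end over $x$ is invalid have total conductance at most $2\eta Kp(x)$. Those whose end over $x$ is valid and whose other end is invalid have total conductance at most $\theta Kp(x)$. The sum is at most $3\eta Kp(x)\le6\eta Kc_V(x,x')$. So this summand contributes at most $6\eta K\,\mathcal D_V(g)$.

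The edges with an invalid end thus contribute at most
$$2\big(\tfrac12\eta\ell+6\eta K\big)\mathcal D_V(g)\le13\eta K\,\mathcal D_V(g)\le\mathcal D_V(g)/\ell$$
to $\mathcal D_E(f)$. Hence $\mathcal D_E(f)\le5\mathcal D_V(g)/\ell$, and $\tau_E\ge n\ell^2\tau_V/20$. This completes the proof of Theorem 1. ∎

The opposite direction needs no new construction. Treat all units of a network as atoms, and apply the term-by-term translation in Theorem 3 of [Pinkas 91]. The resulting PLOFF has linear size and the same energy up to a constant, so it has the same dynamics.

## 6. Annealing

The dense network also reproduces the course of a search. Let $T(u)$, for $u\ge0$, be a piecewise continuous schedule with values in $[0,T_0]$. Let $X(u)$ be the Boltzmann dynamics of $V$ under this schedule, started at a world $x$.

Start the dense network at the hub of $x$. Give it a clock that runs at speed $1/(2\ell+1)$ while the network is at a hub, and stands still otherwise. When the clock shows $u$, run the network at temperature $T(u)$. Let $Y(u)$ be the world of the hub that the network occupies as the clock moves on from $u$.

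**Theorem 2** *For every such schedule, every evidence and every $t>0$, the dense network of Theorem 1 can be coupled with $X$ as follows. There is a random time $\zeta$ of mean $(n\ell+1)(2\ell+1)\,t$ such that, with probability at least $1-\varepsilon t$, the clock reaches $t$ at time $\zeta$ and $Y(u)=X(u)$ for all $u<t$.*

*Proof.* First suppress all flips into invalid states. From the hub of a world $x$, the network then enters each leg at rate $\frac12$. It makes an excursion, at constant temperature, until it next reaches a hub.

During the excursion, its distance from the nearest hub moves on $\{0,\dots,\ell\}$ at rate $\frac12$ in each available direction. A flip between tips does not alter this distance. The mean time to reach 0 from $k$ is $k(2\ell+1-k)$, as the one-step equations confirm. So an excursion has mean duration $2\ell$.

If atom $i$ is clamped, an excursion into leg $i$ returns to $x$. Otherwise, let $\alpha$ be the rate of $X$ from $x$ to $x^i$ at the current temperature. The network crosses between the two tips at rate $\alpha$ forward and $1-\alpha$ backward. Consider the function on the path between the two hubs that equals
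$$\frac{2\alpha k}{2\ell+1}\quad\text{at depth }k\text{ over }x,\qquad\quad 1-\frac{2(1-\alpha)k}{2\ell+1}\quad\text{at depth }k\text{ over }x^i .$$
It is linear on each leg and rises by $1/(2\ell+1)$ from one tip to the other. Its drift at the first tip is $-\frac12\cdot\frac{2\alpha}{2\ell+1}+\frac{\alpha}{2\ell+1}=0$, and its drift at the second tip is zero in the same way. It is therefore the probability of ending at the hub of $x^i$.

At depth 1 this probability is $2\alpha/(2\ell+1)$. So, per unit of clock time, $Y$ jumps from $x$ to $x^i$ at rate
$$(2\ell+1)\cdot\frac12\cdot\frac{2\alpha}{2\ell+1}=\alpha .$$
Thus $Y$ has exactly the law of $X$.

Let $\zeta$ be the time at which the clock of this restricted process reaches $t$. The time spent at hubs is $(2\ell+1)t$, and excursions start from a hub at rate $n/2$. Hence $\zeta$ has mean $(2\ell+1)t\,(1+n\ell)$.

Finally, restore the suppressed flips. By Lemma 4 their total rate at a valid state is at most $Ne^{-\Delta/T_0}=\eta$. The probability that one occurs before $\zeta$ is at most $\eta K(2\ell+1)t\le\varepsilon t$. If none occurs, the two processes agree. ∎

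At constant temperature zero the suppressed flips have rate zero, and the simulation is exact.

## 7. A connectionist inference network without traps

Every strongly equivalent network inherits the barriers of $V$, by the projection argument of Section 5.1. Assertion 2 of Theorem 1 is therefore best possible. If only the preferred models are wanted, that is, the minimizers of $V$, then weak equivalence suffices, and the remaining traps can be removed too.

COROLLARY **7.1** *Every PLOFF of length $L$ with finite penalties has a weakly equivalent network, with $O(L)$ units and connections, that has the following property. With no unit clamped, the dynamics at temperature zero reaches a global minimum with probability one from every initial state.*

*Proof.* Introduce atoms $y_j$, $y'_j$ and a switch $S$, and let $\mu_j$ be the formula $(S\wedge y_j)\vee(\neg S\wedge y'_j)$. Choose $\delta>0$ so that $n\delta$ is smaller than every positive value of $V-\min V$. For integer penalties, $\delta=1/(n+1)$ will do. Put
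$$\psi^*=\{\langle\rho_a,\varphi_a(\mu_1,\dots,\mu_n)\rangle\}\cup\{\langle\delta,\ x_j\leftrightarrow\mu_j\rangle\}.$$
This PLOFF has length $O(L)$. Its rank is $V(\mu)$ plus $\delta$ times the Hamming distance between $x$ and $\mu$. So its minimizers are the assignments in which $x=\mu$ is a preferred model of $\psi$.

From any assignment, a minimizer can be reached without raising the rank. If $\mu$ is not preferred, write a preferred model into whichever of $y,y'$ is not selected. This costs nothing. Then flip $S$, which lowers the rank by the choice of $\delta$. Finally, correct $x$ one atom at a time.

Apply Theorem 1 to $\psi^*$, take the sparse network, and regard only $x$ as visible. By assertion 2, every state has a path to a global minimum that never raises the energy. Each step of this path has positive rate at temperature zero. The state space is finite and the set of global minima cannot be left, so that set is reached with probability one. ∎

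The corollary gives no polynomial bound on the time. None should be expected, since finding a preferred model is NP-hard.

## 8. Limitations

Our networks move across plateaus of equal energy, so they depend on ties being broken at random. Ties among the hidden minimizers cannot be avoided.

OBSERVATION **8.1** *Let $E$ be strongly equivalent to $\{\langle1,\neg(x_1\wedge x_2\wedge x_3)\rangle\}$, and suppose that each world has a unique minimizing hidden vector. Then $\tau_E/\tau_V$ grows exponentially in $1/T$ as $T\to0$.*

*Proof.* Normalize so that $Erank_E=V$. There are seven states of energy zero, one over each model. Suppose they are connected. All edges between them are visible flips, so they share one hidden vector $h$. The alternating sum of the quadratic $E(\cdot,h)$ over the 3-cube is zero. Hence $E(1,1,1,h)=0$, which contradicts $V(1,1,1)=1$.

So the states of energy zero are disconnected. Let $f$ be the indicator of one component. Then $\mathrm{Var}_E(f)\ge\frac12$ and $\mathcal D_E(f)=O(e^{-\gamma/T})$, where $\gamma$ is the least positive energy. On the other hand, $\tau_V$ is bounded, as in Example 3.1. ∎

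This excludes every translation that forces each hidden unit to equal a function of the atoms. Next, linear size is optimal among networks that join adjacent worlds as in Lemma 3(c).

OBSERVATION **8.2** *There are PLOFFs of arbitrarily large length $L$ over $O(\sqrt L)$ atoms with the following property. Every strongly equivalent network in which each two adjacent worlds share a minimizing hidden vector has $\Omega(L)$ hidden units.*

*Proof.* Take $\langle\rho_{ij},\neg(x_0\wedge x_i\wedge x_j)\rangle$ for $1\le i<j\le k$, with penalties that are linearly independent over the rationals. Then $L=\Theta(k^2)$. In the world where only $x_i$ and $x_j$ hold, flipping $x_0$ raises the rank by $\rho_{ij}$. At a shared minimizer, this rise is a sum of coefficients of terms that contain $x_0$. A network with $N$ units has at most $N$ such terms. Their coefficients span all the $\rho_{ij}$ over the rationals, so $N\ge\binom k2$. ∎

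Without the sharing condition, $k$ hidden units naming the products $x_0x_i$ would suffice. So Theorem 1 keeps the linear size of the original translation, but it does not match the smallest networks that preserve ranks alone.

The extra connections of the dense network are likewise forced by its geometry. At a hub, the first flips of two legs each preserve the energy, while the two together raise it. Hence these $n$ units must be pairwise connected.

## 9. Related work

Reduction to quadratic form by naming products goes back to [Rosenberg 75], and [Pinkas 91] developed it for penalty logic. Later work has reduced the number of hidden units ([Anthony et al. 17], [Boros et al. 20]) or restricted the architecture ([Montúfar, Rauh 17], [Tran, Garcez 21]). The theory of universal spin models reproduces low-lying energies and equilibrium distributions with polynomial overhead ([De las Cuevas, Cubitt 16], [Reinhart et al. 24], [Reinhart, De les Coves 26]). Assertions 1 and 3 of Theorem 1, taken alone, are of this known kind. Our contribution is to obtain them together with the barriers, the relaxation time and the trajectories. The question of which properties governing mixing times survive such emulations is raised in [Reinhart et al. 24].

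[Valiante et al. 20] and [Dobrynin et al. 24] show experimentally that standard reductions make local search harder, and the latter trace this to new barriers. Theorem 1 shows that such barriers are a property of the chosen reduction and are not inherent in quadratic energies.

The closest idea is the *faithful expressibility* of [Gopalan et al. 09]. It requires that the witnesses of each solution be connected, and that adjacent solutions share a witness. Lemma 3 is a weighted form of these conditions. Their results concern the solution graphs of hard constraints. We must also carry real penalties across each flip, make the number of witnesses constant, control their geometry, and remove traps among the non-solutions.

The gadget of [Freedman, Drineas 05] for a negative monomial also has shared minimizers. It applies to explicit polynomials, however, and its number of minimizers varies with the world, which distorts the equilibrium. [Schäffer, Yannakakis 91] embed local search on circuits into symmetric networks so that stable states yield local optima, without preserving ranks or thermal behavior.

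Several of our tools are borrowed. Computing and then erasing by a random walk at constant energy is the principle of Brownian computation [Bennett 82]. The prefix condition on a tape is a variant of the unary clock of [Kitaev et al. 02]. Section 5.3 uses the path comparison method of [Diaconis, Saloff-Coste 93].

## 10. Conclusions

For finite penalties, the equivalence between penalty logic and symmetric networks extends from ranks to the search that the networks perform. One network of linear size has the ranks and barriers of the knowledge base. At all positive temperatures up to a chosen ceiling, and under any evidence, it also has nearly the same equilibrium and the same relaxation time up to a polynomial factor. Adding one cell of $n$ mutually inhibiting units gives a simulation of whole annealing runs.

The guarantees are asymptotic, and we make no claim of a practical speedup. The weights are polynomially large, and the slowdown is at least of order $nL^2$. We do not know the smallest possible slowdown, or whether weights of the order of the total penalty would suffice.

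## References

[Anthony et al. 17] M. Anthony, E. Boros, Y. Crama, A. Gruber, "Quadratic reformulations of nonlinear binary optimization problems", *Mathematical Programming* 162, pp. 115–144, 2017.

[Bennett 82] C. H. Bennett, "The thermodynamics of computation: a review", *International Journal of Theoretical Physics* 21, pp. 905–940, 1982.

[Boros et al. 20] E. Boros, Y. Crama, E. Rodríguez-Heck, "Compact quadratizations for pseudo-Boolean functions", *Journal of Combinatorial Optimization* 39, 2020.

[De las Cuevas, Cubitt 16] G. De las Cuevas, T. S. Cubitt, "Simple universal models capture all classical spin physics", *Science* 351, 2016; arXiv:1406.5955.

[Diaconis, Saloff-Coste 93] P. Diaconis, L. Saloff-Coste, "Comparison theorems for reversible Markov chains", *Annals of Applied Probability* 3, pp. 696–730, 1993.

[Dobrynin et al. 24] D. Dobrynin, A. Renaudineau, M. Hizzani, D. Strukov, M. Mohseni, J. P. Strachan, "Energy landscapes of combinatorial optimization in Ising machines", arXiv:2403.01320, 2024.

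[Freedman, Drineas 05] D. Freedman, P. Drineas, "Energy minimization via graph cuts: settling what is possible", *Proc. CVPR*, vol. 2, pp. 939–946, 2005.

[Gopalan et al. 09] P. Gopalan, P. G. Kolaitis, E. Maneva, C. H. Papadimitriou, "The connectivity of Boolean satisfiability: computational and structural dichotomies", *SIAM Journal on Computing* 38, 2009; arXiv:cs/0609072.

[Hinton, Sejnowski 86] G. E. Hinton, T. J. Sejnowski, "Learning and relearning in Boltzmann machines", in *Parallel Distributed Processing*, vol. I, pp. 282–317, MIT Press, 1986.

[Kitaev et al. 02] A. Yu. Kitaev, A. H. Shen, M. N. Vyalyi, *Classical and Quantum Computation*, American Mathematical Society, 2002.

[Levin, Peres 17] D. A. Levin, Y. Peres, *Markov Chains and Mixing Times*, second edition, American Mathematical Society, 2017.

[Montúfar, Rauh 17] G. Montúfar, J. Rauh, "Hierarchical models as marginals of hierarchical models", *International Journal of Approximate Reasoning* 88, 2017; arXiv:1508.03606.

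[Pinkas 91] G. Pinkas, "Propositional non-monotonic reasoning and inconsistency in symmetric neural networks", Technical Report WUCS-91-03, Washington University; *Proc. IJCAI*, 1991.

[Reinhart et al. 24] T. Reinhart, B. Engel, G. De les Coves, "The structure of emulations in classical spin models: modularity and universality", arXiv:2407.13428, 2024.

[Reinhart, De les Coves 26] T. Reinhart, G. De les Coves, "Going deep, reaching further: what can Boltzmann machines efficiently represent?", arXiv:2610.39731, 2026.

[Rosenberg 75] I. G. Rosenberg, "Reduction of bivalent maximization to the quadratic case", *Cahiers du Centre d'Études de Recherche Opérationnelle* 17, pp. 71–74, 1975.

[Schäffer, Yannakakis 91] A. A. Schäffer, M. Yannakakis, "Simple local search problems that are hard to solve", *SIAM Journal on Computing* 20, pp. 56–87, 1991.

[Tran, Garcez 21] S. N. Tran, A. d'Avila Garcez, "Logical Boltzmann machines", arXiv:2112.05841, 2021.

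[Valiante et al. 20] E. Valiante, M. Hernandez, A. Barzegar, H. G. Katzgraber, "Computational overhead of locality reduction in binary optimization problems", arXiv:2012.09681, 2020.
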